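# Many-sample tests for large covariance matrices with three observations per population

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many-sample tests compare $q$ covariance matrices of size $p\times p$ and draw their power from the growth of $q$. This paper asks what can be detected when every population is observed in triplicate, with unknown means and an unspecified noise law. The answer depends on the noise law under the alternative. For a family of laws built from Jacobi elliptic functions, heterogeneity of the largest possible order $p$ escapes every valid test, however large $p$ and $q$ are. These are the only symmetric laws that can hide two variance levels. For normal noise, the smallest detectable mean squared distance has exact order $p/\log q$, for both equality and proportionality, when $p$ and $q$ are polynomially related. For every noise law other than the normal and Dickman laws, a single test of equality detects a broad class of mild alternatives at distance $p/\sqrt q$.

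## 1. Introduction

Covariance matrices are routinely compared before data are pooled or submitted to an analysis of variance. For $q$ populations in $\mathbb R^p$ with covariance matrices $\Sigma_1,\dots,\Sigma_q$, the two basic hypotheses are (a) equality, $H_{\rm eq}:\Sigma_i=\Sigma$, and (b) proportionality, $H_{\rm prop}:\Sigma_i=w_i\Sigma$. The matrix $\Sigma$ and the factors $w_i>0$ are unknown.

The earlier work relevant here falls into three groups.

(i) *A fixed number of populations.* Li and Chen [8] estimate the squared Frobenius distance without bias. With unknown means, their estimator uses four distinct observations from a population.

(ii) *A growing number of populations.* Dette and Dörnemann [5] study the normal likelihood ratio test, with samples larger than the dimension. Mei, Wang and Yao [12] introduce many-sample tests of (a) and (b) without normality, and treat the dimension of the span of the $\Sigma_i$ in [13]. Both papers take sample sizes of order $p$.

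(iii) *Confusion between unequal variances and non-normality.* This theme goes back to Box [2]. The closest result known to us is that of Kotekal and Kundu [6, Section 3.1]: with one observation per unit, random variances cannot be told from scale-mixture noise. That argument does not apply to three observations sharing one variance.

For samples of size $n$, the statistics in [12] have a null standard deviation of order $p/(n\sqrt q)$, while the distances they estimate can have order $p$. This suggests that many populations can make up for very small samples. The design of most practical interest is the triplicate, which is common in gene expression studies. Each population then has its own unknown mean, as in the model used in [12] for the 1000 Genomes data.

With four observations per population, distances of order $p/\sqrt q$ are easily detected. The same holds with three if the noise is known to be normal (Remark 2.1). We know of no result for three observations and an unspecified noise law. We require a test to keep its level under all noise laws, and find three regimes.

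| Noise under the alternative | Detectable mean squared distance | Theorems |
|---|---|---|
| Jacobi elliptic | order $p$ can be missed entirely | 3.1, 3.2 |
| normal | exactly $p/\log q$, if $\log p\asymp\log q$ | 4.1 |
| neither normal nor Dickman | $p/\sqrt q$ for equality, over a class of mild alternatives | 5.1, 5.2 |

Technically, the data on one variable in one population reduce to a characteristic function on the plane $t_1+t_2+t_3=0$. Under equality it factorizes as $\psi(t_1)\psi(t_2)\psi(t_3)$, the structure used by Kotlarski [7]. The question is whether a scale mixture of such products can factorize again: exactly, up to an exponentially small error, or to first order. These three versions of the question give the three rows of the table.

Section 2 sets up the model and computes what moment statistics estimate. Sections 3, 4 and 5 treat the three regimes in turn. All proofs are in the appendices.

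## 2. Testing with triplicates

### 2.1. Basic settings and assumptions

We observe
$$x_{i,r}=\mu_i+\Sigma_i^{1/2}z_{i,r},\qquad i=1,\dots,q,\quad r=1,2,3,$$
where $\Sigma_i^{1/2}$ is the symmetric square root. Fix $B>1$ and $\nu>105$; the number 105 is the eighth moment of $\mathcal N(0,1)$.

**Assumption 1.** The entries of all the $z_{i,r}$ are i.i.d. from an unknown *noise law* $F$ with mean zero, variance one and eighth moment at most $\nu$.

**Assumption 2.** The eigenvalues of every $\Sigma_i$ lie in $[1/B,B]$.

**Assumption 3.** The means $\mu_i\in\mathbb R^p$ are unknown and unrestricted.

In [12] the noise law may vary with $i$. Our lower bounds hold a fortiori in that larger model. The tests in Sections 4 and 5 use the fact that the law is common.

Write $\operatorname{ave}_{i<j}$ for the average over pairs of populations. The distances of [12] are
$$m_p=\operatorname*{ave}_{i<j}\|\Sigma_i-\Sigma_j\|_F^2,\qquad M_p=\operatorname*{ave}_{i<j}d_{\rm prop}(\Sigma_i,\Sigma_j),$$
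where $d_{\rm prop}(A,A')=p^{-2}\|\operatorname{tr}(A')A-\operatorname{tr}(A)A'\|_F^2$. Both are $O(p)$ under Assumption 2.

Fix $0<\alpha<\beta<1$. A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ at every null parameter satisfying Assumptions 1–3. For a noise law $F$, let $r_{\rm eq}(F)$ be the infimum of all $r$ for which some level-$\alpha$ test of $H_{\rm eq}$ has power at least $\beta$ whenever the noise law is $F$ and $m_p\ge r$. Define $r_{\rm prop}(F)$ in the same way from $H_{\rm prop}$ and $M_p$. Unless stated otherwise, positive constants $c,C$ depend only on $B,\nu,\alpha,\beta$.

The *contrasts* of the $i$th triplicate are
$$y_i=\frac{x_{i,1}-x_{i,2}}{\sqrt2},\qquad y_i'=\frac{x_{i,1}+x_{i,2}-2x_{i,3}}{\sqrt6}.$$
For a scalar triple, they are orthonormal coordinates of its projection on
$$\Pi=\{t\in\mathbb R^3:t_1+t_2+t_3=0\}.$$
Their law is therefore given by the characteristic function of the triple restricted to $\Pi$.

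### 2.2. Estimation of the distances

Put $Y_i=y_iy_i^{\mathsf T}$ and $Y_i'=y_i'y_i'^{\mathsf T}$. The analogues of the kernels in [12] are
$$g_{ij}=\operatorname{tr}[(Y_i-Y_j)(Y_i'-Y_j')],$$
$$h_{ij}=p^{-2}\operatorname{tr}\big[\{\operatorname{tr}(Y_j)Y_i-\operatorname{tr}(Y_i)Y_j\}\{\operatorname{tr}(Y_j')Y_i'-\operatorname{tr}(Y_i')Y_j'\}\big].$$
Let $V=\operatorname{ave}_{i<j}g_{ij}$ and $U=\operatorname{ave}_{i<j}h_{ij}$. Define also
$$W=V-\operatorname*{ave}_{i<j}\operatorname{tr}(Y_i-Y_j)\operatorname{tr}(Y_i'-Y_j'),\qquad m_p^{\rm tr}=\operatorname*{ave}_{i<j}(\operatorname{tr}\Sigma_i-\operatorname{tr}\Sigma_j)^2 .$$

**Proposition 2.1.** *Let $\kappa$ be the fourth cumulant of $F$. Under Assumptions 1–3,*
$$\mathbb EV=m_p+\kappa b_1,\qquad \mathbb EU=M_p+\kappa b_2+\kappa^2b_3,\qquad \mathbb EW=m_p-m_p^{\rm tr},$$
*where $0\le b_1,b_2\le Cp$ and $0\le b_3\le C$. Moreover,*
$$\operatorname{Var}V+\operatorname{Var}U\le Cp^2/q,\qquad \operatorname{Var}W\le C(p^2+p\,m_p^{\rm tr})/q .$$

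The proof is in Appendix B. The statistics $V$ and $U$ confuse distance with kurtosis. The statistic $W$ is free of kurtosis, but its mean can vanish under the alternative.

**Remark 2.1.** If $\kappa=0$ is known, Chebyshev's inequality gives tests that detect distances $Cp/\sqrt q$. With a fourth observation one can take $y_i'=(x_{i,3}-x_{i,4})/\sqrt2$, which is independent of $y_i$. The terms in $\kappa$ then disappear, and the same rate holds for every noise law.

## 3. Noise laws that hide heterogeneity

### 3.1. Construction and uniqueness

Let $\operatorname{cn}$ and $\operatorname{dn}$ be the Jacobi functions of modulus $k\in(0,1)$, with complete elliptic integrals $K,K'$. Their Fourier series [14, §22.11] are
$$\operatorname{cn}t=\frac{\pi}{2kK}\sum_{n\in\mathbb Z+1/2}\frac{e^{\mathrm i\pi nt/K}}{\cosh(\pi nK'/K)},\qquad \operatorname{dn}t=\frac{\pi}{2K}\sum_{n\in\mathbb Z}\frac{e^{\mathrm i\pi nt/K}}{\cosh(\pi nK'/K)} .$$
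The coefficients are positive and both functions equal 1 at the origin. Hence they are the characteristic functions of symmetric variables $\xi$ and $\eta$ with exponential tails. Their variances are $1$ and $k^2$, and their fourth moments are $1+4k^2$ and $k^2(4+k^2)$ [14, §22.10].

Take $\rho\in(0,1)$ and independent copies $\xi_0,\xi_1,\dots$ of $\xi$, independent of $\eta$. Set
$$Z=\sum_{n\ge0}\rho^n\xi_n,\qquad Z'=\eta+\rho Z .$$
Let $F_{k,\rho}$ and $G_{k,\rho}$ be the laws of $Z$ and $Z'$ scaled to unit variance.

**Theorem 3.1.** *Let $\sigma$ equal $1$ with probability $k^2$ and $\rho$ otherwise. Let $z_1,z_2,z_3$ be i.i.d. from a symmetric law $F$ of unit variance, independent of $\sigma$. The contrasts of $(\sigma z_1,\sigma z_2,\sigma z_3)$ have the same law as those of some i.i.d. triple if and only if $F=F_{k,\rho}$. In that case the i.i.d. triple can be drawn from $G_{k,\rho}$ and multiplied by $(\mathbb E\sigma^2)^{1/2}$.*

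Thus every two-point distribution of variances is hidden by exactly one standardized symmetric noise law.

### 3.2. Consequences for the power

**Theorem 3.2.** *For all $B>1$ and $\nu>105$, there are a noise law $F$ satisfying Assumption 1 and a constant $c>0$ with the following property. Let $p\ge1$ and $q\ge2$, and take any level-$\alpha$ test of $H_{\rm eq}$ or $H_{\rm prop}$. The infimum of its power over alternatives with noise law $F$, diagonal $\Sigma_i$, and*
$$m_p\ge cp,\qquad M_p\ge c(p-1)$$
*is at most $\alpha+2e^{-cpq}$. The law $F$ is symmetric and has exponential tails. It can be chosen to have a density with any prescribed finite number of continuous derivatives, with $c$ depending on that number.*

In particular, $r_{\rm eq}(F)\asymp r_{\rm prop}(F)\asymp p$ when $p\ge2$ and $pq$ is large. Both theorems are proved in Appendix C.

**Example 3.1 (Maximal heterogeneity).** Put $\tau=(B-1/B)^2/4$. Under Assumption 2,
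$$m_p\le\frac2{q-1}\sum_i\Big\|\Sigma_i-\frac{B+1/B}2I_p\Big\|_F^2\le\frac{2q}{q-1}\tau p .$$
Take $k^2=1/2$, $\rho=1/B$ and variances $B\sigma^2\in\{1/B,B\}$. By (C.3), both noise laws satisfy Assumption 1 once $\nu$ exceeds an absolute constant. Lemma A.1 then gives, for any level-$\alpha$ tests, alternatives with $m_p\ge(2-o(1))\tau p$ and power at most $\alpha+o(1)$ as $q\to\infty$. Asymptotically, the largest heterogeneity the model allows is missed.

The two laws have moderate kurtosis. It is exactly 3 for $F_{k,\rho}$ and $3+6\{(B^2-1)/(B^2+1)\}^2$ for $G_{k,\rho}$. For $B=2$, variances $1/2$ and $2$ with kurtosis 3 imitate a constant variance $5/4$ with kurtosis $5.16$. □

**Example 3.2 (Transposable data).** As in [12, Section 3], regard the populations as the columns of a $p\times q$ random matrix. The null law used to prove Theorem 3.2 has i.i.d. entries around an arbitrary mean matrix, so it has a Kronecker product covariance. For $p\ge2$ the hidden alternatives do not, because $M_p>0$. Hence three replicates of the matrix admit no uniformly consistent specification test of the Kronecker structure. □

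## 4. Normal noise

One might give up on elliptic noise and ask for power only against normal alternatives. Consistent tests then exist, but the rate is logarithmic. Write $\mathcal N$ for the standard normal law.

**Theorem 4.1.** *There are constants $c,C,N_0$ such that*
$$\frac{cp}{\log(pq)}\le r_{\rm eq}(\mathcal N)\le\frac{Cp}{\log q}\qquad\text{if }q\ge N_0,$$
$$\frac{cp}{\log(pq)}\le r_{\rm prop}(\mathcal N)\le\frac{Cp}{\log\min(p,q)}\qquad\text{if }\min(p,q)\ge N_0 .$$
*The lower bounds already hold over diagonal alternatives.*

The order is exactly $p/\log q$ for equality when $\log p=O(\log q)$, and for proportionality when $\log p\asymp\log q$. In these ranges, detecting a distance $\tau p$ takes $e^{\Theta(1/\tau)}$ triplicates. By Remark 2.1, $O(\tau^{-2})$ quadruplicates suffice.

The reason is the identity
$$(t_1^2+t_2^2+t_3^2)^2=2(t_1^4+t_2^4+t_3^4),\qquad t\in\Pi. \tag{4.1}$$
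Formally, it makes a normally distributed variance equivalent to i.i.d. noise with characteristic function $\exp(-t^2/2+\tau t^4/4)$. Neither object exists. The second is excluded, for instance, by the theorem of Marcinkiewicz [10]. The proof in Appendix D shows that both can be realized up to an error $e^{-c/\tau}$, and that this order of error cannot be improved.

The tests attaining the upper bounds are as follows. For $H_{\rm eq}$, put $N=q$, $\hat w_i=1$ and $S=V$. For $H_{\rm prop}$, put
$$N=\min(p,q),\qquad \hat w_i=\max\Big\{\frac1B,\frac{|y_i|^2+|y_i'|^2}{2p}\Big\},\qquad S=U .$$
Let $y_{i1}$ and $y_{i1}'$ be the first coordinates of the contrasts, and define
$$I(t)=\frac1q\sum_{i=1}^q\Big\{e^{\mathrm ity_{i1}/\sqrt{\hat w_i}}-e^{\mathrm ity_{i1}'/\sqrt{\hat w_i}}\Big\}.$$
For a sufficiently large constant $C_1$, reject when
$$\sup_{0\le t\le\log N}|I(t)|\le N^{-1/4}\quad\text{and}\quad S>\frac{C_1p}{\log N}. \tag{4.2}$$
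Under the null, the first condition certifies that kurtosis cannot explain the second.

## 5. Other noise laws

### 5.1. A cubic identity and its degenerate cases

Parametrize $\Pi$ by $(s,t,-s-t)$. Call $f(s,t)$ *additive* if $f(s,t)=w(s)+w(t)+w(-s-t)$ for some function $w$. Define
$$\delta f(s,t,u)=f(s,t)+f(s+t,u)+f(t+u,0)-f(t,u)-f(s,t+u)-f(s+t,0),$$
$$D[\chi](s,t,u)=\chi(s,t)\chi(s+t,u)\chi(t+u,0)-\chi(t,u)\chi(s,t+u)\chi(s+t,0).$$
Substitution shows that $\delta f=0$ for additive $f$. Likewise $D[\chi]=0$ when $\chi(s,t)=\psi(s)\psi(t)\psi(-s-t)$, which is the familiar consistency relation of a bispectrum.

Let $\phi$ be the characteristic function of $F$. Near the origin put
$$\ell(t)=t\phi'(t)/\phi(t),\qquad J(s,t)=\ell(s)+\ell(t)+\ell(-s-t).$$
Appendix E shows that a small random change of scale perturbs $D$ in proportion to $\delta(J^2)$.

We call $F$ a *Dickman law* if, for some real $\lambda\ne0$,
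$$\log\mathbb Ee^{sz}=\frac2{\lambda^2}\int_0^1(e^{\lambda sx}-1-\lambda sx)\frac{dx}x .$$
These are the standardized generalized Dickman laws [15] and their reflections.

**Theorem 5.1.** *Let $F$ satisfy Assumption 1. Then $\delta(J^2)$ vanishes on a neighbourhood of the origin if and only if $F$ is normal or a Dickman law.*

The functional equation behind this theorem arises in the quantum three-body problem, and its solutions are known to be elliptic functions and their degenerations [3, 4]. The proof in Appendix E.1 is self-contained. Its additional content is to decide which solutions come from probability laws.

### 5.2. The test statistic and its power

For each coordinate $l$, let $x_{i,r,l}$ be the $l$th entry of $x_{i,r}$, and put
$$\hat\chi_l(s,t)=\frac1q\sum_{i=1}^q e^{\mathrm i\{sx_{i,1,l}+tx_{i,2,l}-(s+t)x_{i,3,l}\}},\qquad T=\sum_{l=1}^p\frac18\int_{[-1,1]^3}|D[\hat\chi_l]| .$$
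For a sufficiently large constant $C_2$, reject $H_{\rm eq}$ when
$$\max(T,|W|)>C_2\,p/\sqrt q. \tag{5.1}$$
This test does not depend on $F$.

Let $m_p^{\rm dg}=\operatorname{ave}_{i<j}\sum_l(\Sigma_{i,ll}-\Sigma_{j,ll})^2$. For $L\ge1$, let $\mathcal A_L$ be the set of alternatives with
$$\max\{m_p^{\rm dg},\,|m_p-m_p^{\rm tr}|\}\ge m_p/L .$$
It contains all diagonal alternatives and all alternatives with equal traces. Since $m_p^{\rm tr}\le p\,m_p^{\rm dg}$, it contains every alternative when $L\ge p+1$.

**Theorem 5.2.** *The test (5.1) has level $\alpha$. Let $F$ satisfy Assumption 1 and be neither normal nor Dickman, and let $L\ge1$. There are constants $B_0=B_0(F,L)>1$ and $C_3$, independent of $p$ and $q$, such that the following holds when $B\le B_0$. The power is at least $\beta$ at every alternative in $\mathcal A_L$ with noise law $F$ and $m_p\ge C_3p/\sqrt q$.*

The proof is in Appendix E.2. By Theorem 3.2, the restriction on $B$ cannot be removed, and $B_0$ must depend on $F$.

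**Example 5.1 (Normal and Gamma noise).** The simulations in [12] use normal and centred Gamma noise. The cumulants of normal and Dickman laws satisfy $8\kappa_4=9\kappa_3^2$, whereas Gamma laws have $2\kappa_4=3\kappa_3^2>0$. For fixed $p$ and $B$ close enough to one, it follows that
$$r_{\rm eq}(\text{Gamma})=O(q^{-1/2}),\qquad r_{\rm eq}(\mathcal N)\asymp1/\log q .$$
With triplicates, normal data are much the harder of the two. □

**Remark 5.1.** Theorem 5.2 is an upper bound and concerns equality only. We do not determine the rate for Dickman noise, or for non-normal alternatives outside $\mathcal A_L$ when $p$ grows.

## Appendix A. Auxiliary lemmas

The first lemma turns a confusion between two scalar triples into a many-sample lower bound.

**Lemma A.1.** *Let $v\in[1/B,B]$ be random, with mean $\bar v$ and variance $\tau>0$. Let $F$ and $G$ satisfy Assumption 1. Let $\epsilon$ be the total variation distance between the contrasts of $\sqrt v\,(z_1,z_2,z_3)$ and those of $\sqrt{\bar v}\,(z_1',z_2',z_3')$, where $z_r\sim F$, $z_r'\sim G$ and all variables are independent. Let $0<\theta<1$. For any level-$\alpha$ test of $H_{\rm eq}$ or $H_{\rm prop}$, the infimum of the power over diagonal alternatives with noise law $F$ and*
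$$m_p\ge2(1-\theta)\tau p,\qquad M_p\ge2(1-\theta)\bar v^2\tau(p-1) \tag{A.1}$$
*is at most $\alpha+pq\epsilon+2e^{-c\theta^2\tau^2pq}$, whenever this number is below one.*

*Proof.* Under the null take $\Sigma_i=\bar vI_p$ and noise law $G$. Under the alternative take $\Sigma_i=\operatorname{diag}(v_{i1},\dots,v_{ip})$, with i.i.d. copies of $v$, and noise law $F$. In both cases the $pq$ pairs of contrasts are i.i.d., so their joint laws are within $pq\epsilon$ in total variation.

In both cases give the entries of the $\mu_i$ independent $\mathcal N(0,R^2)$ priors. The data are equivalent to the contrasts together with the sample means. Conditionally on everything except the $\mu_i$, the vector of sample means has a translate of the law $\mathcal N(0,R^2I_{pq})$. Its distance from the untranslated law tends to zero as $R\to\infty$. By dominated convergence, the two laws of the data are within $pq\epsilon+o(1)$. The average power is therefore at most $\alpha+pq\epsilon+o(1)$.

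With $s_i=p^{-1}\sum_lv_{il}$, we have $d_{\rm prop}(\Sigma_i,\Sigma_j)=\sum_l(s_jv_{il}-s_iv_{jl})^2$. Since $\mathbb Es_i^2=\mathbb Es_iv_{il}=\bar v^2+\tau/p$,
$$\mathbb Em_p=2\tau p,\qquad \mathbb EM_p=2\tau(p-1)(\bar v^2+\tau/p).$$
Changing one $v_{il}$ changes $m_p$ and $M_p$ by at most $C/q$. By the bounded differences inequality [11], a downward deviation of size $x$ has probability at most $\exp\{-2x^2q/(C^2p)\}$. So (A.1) fails with probability at most $\gamma=2e^{-c\theta^2\tau^2pq}$; for $p=1$ its second part is trivial.

If $\pi_*$ is the infimum in question, then $\pi_*(1-\gamma)\le\alpha+pq\epsilon$. As $\pi_*\le1$, the claim follows. □

The second lemma bounds the kurtosis of a law whose two contrasts are nearly identically distributed.

**Lemma A.2.** *Let $X$ have mean zero, $\mathbb EX^6\le A$ and characteristic function $\psi$. Suppose that*
$$\Big||\psi(\sqrt3t)|^2-|\psi(t)|^2|\psi(2t)|\Big|\le\epsilon\qquad\text{for }0\le t\le\sqrt{\log(1/\epsilon)} .$$
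*If $\epsilon\le\epsilon_0(A)$, the fourth cumulant of $X$ satisfies $\kappa_4\le C(A)/\log(1/\epsilon)$.*

*Proof.* Assume $\kappa_4>0$. Put $v=\mathbb EX^2$ and
$$P(t)=-vt^2/2+\kappa_4t^4/24,\qquad R(t)=\log|\psi(t)|-P(t).$$
Then $P(2t)+2P(t)=2P(\sqrt3t)$. Near zero, $\log|\psi|$ is even and has a bounded sixth derivative. Hence $|R(t)|\le C(A)t^6$ for $|t|\le c(A)$.

Let $t_*^2=\gamma\log(1/\epsilon)$, where $\gamma=\gamma(A)\le1$ is chosen so that $v\gamma\le1/4$. We claim that
$$|R(t)|\le\epsilon^{1/30}t^{11/2}\qquad\text{for }0\le t\le t_*. \tag{A.2}$$
For small $\epsilon$, the right side is at most 1 on this range. The Taylor bound gives (A.2) for $t\le t_0=\epsilon^{1/14}$.

Suppose (A.2) holds on $[0,\sqrt3t]$, where $t_0\le2t\le t_*$. Then $|\psi(\sqrt3t)|^2\ge e^{-vt_*^2-2}\ge\epsilon^{1/2}$. Divide the hypothesis by this quantity and take logarithms:
$$|R(2t)+2R(t)-2R(\sqrt3t)|\le2\epsilon^{1/2}.$$
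Because $1/30+11/28<1/2$, we have $\epsilon^{1/2}\le\epsilon^{1/30}t^{11/2}$ for small $\epsilon$. Therefore
$$|R(2t)|\le(4+2\cdot3^{11/4})\,\epsilon^{1/30}t^{11/2}\le\epsilon^{1/30}(2t)^{11/2},$$
using $4+2\cdot3^{11/4}<45.1<2^{11/2}$. The range on which (A.2) holds thus grows by a factor $2/\sqrt3$ at each step, until it reaches $t_*$.

Finally $0\ge\log|\psi(t_*)|\ge P(t_*)-1$, so $\kappa_4\le12v/t_*^2+24/t_*^4$. □

## Appendix B. Proof of Proposition 2.1

Write $y_i=\Sigma_i^{1/2}\zeta$ and $y_i'=\Sigma_i^{1/2}\zeta'$. The pairs $(\zeta_l,\zeta_l')$ are i.i.d. and centred, with identity covariance and $\mathbb E\zeta_l^2\zeta_l'^2=1+\kappa/6$. Hence, for any bilinear form $\mathcal B$,
$$\mathbb E\,\mathcal B(Y_i,Y_i')=\mathcal B(\Sigma_i,\Sigma_i)+\frac\kappa6\sum_l\mathcal B(P_{il},P_{il}),\qquad P_{il}=\Sigma_i^{1/2}e_le_l^{\mathsf T}\Sigma_i^{1/2}.$$
Each $P_{il}$ has rank one and trace at most $B$. This gives the formula for $\mathbb EV$. It also gives $\mathbb EW$, since $\operatorname{tr}(P_{il}^2)=(\operatorname{tr}P_{il})^2$.

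Applying the identity to both populations in $h_{ij}$ gives
$$\mathbb Eh_{ij}=d_{\rm prop}(\Sigma_i,\Sigma_j)+\frac\kappa6\sum_l\{d_{\rm prop}(P_{il},\Sigma_j)+d_{\rm prop}(\Sigma_i,P_{jl})\}+\frac{\kappa^2}{36}\sum_{l,n}d_{\rm prop}(P_{il},P_{jn}).$$
Each distance in the single sum is at most $4B^4$. Each distance in the double sum is at most $4B^4/p^2$. This gives $\mathbb EU$.

For the variances we use [1, Lemma B.26]: if $z$ has independent standardized entries with bounded eighth moments, then $\mathbb E|z^{\mathsf T}Az-\operatorname{tr}A|^4\le C\|A\|_F^4$. It yields
$$\mathbb E(y_i^{\mathsf T}y_i')^4\le Cp^2,\qquad \mathbb E(|y_i|^2-\operatorname{tr}\Sigma_i)^4\le Cp^2,\qquad \mathbb E|y_i|^8\le Cp^4,$$
and the last two bounds also hold for $y_i'$. Applied conditionally with $A$ of rank one, it gives $\mathbb E(y_i^{\mathsf T}y_j')^8\le Cp^4$ for $i\ne j$. Thus $\mathbb Eg_{ij}^2\le Cp^2$.

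The kernel $h_{ij}$ is a signed sum of four terms of the two types
$$p^{-2}|y_j|^2|y_j'|^2(y_i^{\mathsf T}y_i')^2,\qquad p^{-2}|y_j|^2|y_i'|^2(y_i^{\mathsf T}y_j')^2 .$$
By independence of the populations and the Cauchy–Schwarz inequality, each has second moment at most $Cp^2$. The product of traces in $W$ has variance at most $C\{p^2+p(\operatorname{tr}\Sigma_i-\operatorname{tr}\Sigma_j)^2\}$.

Kernels on disjoint pairs are independent, and each pair meets $2q-3$ pairs. So the variance of an average of kernels is at most $4/q$ times their average variance. □

## Appendix C. Proofs in Section 3

### C.1. Proof of Theorem 3.1

Put $k'^2=1-k^2$. We use the classical identity
$$\prod_{r=1}^3\operatorname{dn}t_r=k'^2+k^2\prod_{r=1}^3\operatorname{cn}t_r,\qquad t\in\Pi. \tag{C.1}$$
To check it, let $s_r,c_r,d_r$ be the values of $\operatorname{sn},\operatorname{cn},\operatorname{dn}$ at $t_r$, and let $\Delta=1-k^2s_1^2s_2^2$. The addition formulas [14, §22.8] read
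$$\Delta c_3=c_1c_2-s_1s_2d_1d_2,\qquad \Delta d_3=d_1d_2-k^2s_1s_2c_1c_2 .$$
Hence $\Delta(d_1d_2d_3-k^2c_1c_2c_3)=d_1^2d_2^2-k^2c_1^2c_2^2=k'^2\Delta$.

*Sufficiency.* The characteristic functions of $Z$ and $Z'$ satisfy
$$\phi_Z(t)=\operatorname{cn}(t)\,\phi_Z(\rho t),\qquad \phi_{Z'}(t)=\operatorname{dn}(t)\,\phi_Z(\rho t).$$
Multiplying (C.1) by $\prod_r\phi_Z(\rho t_r)$ gives
$$\prod_r\phi_{Z'}(t_r)=k'^2\prod_r\phi_Z(\rho t_r)+k^2\prod_r\phi_Z(t_r)=\mathbb E\prod_r\phi_Z(\sigma t_r),\qquad t\in\Pi .$$
Also $\operatorname{Var}Z'/\operatorname{Var}Z=k^2(1-\rho^2)+\rho^2=\mathbb E\sigma^2$. Standardizing gives the claim.

*Necessity.* Suppose $\mathbb E\prod_r\phi(\sigma t_r)=\prod_r\psi(t_r)$ on $\Pi$. Near zero, define the positive even functions
$$a(t)=\phi(t)/\phi(\rho t),\qquad d(t)=|\psi(t)|/\phi(\rho t).$$
Then
$$k'^2+k^2a(t_1)a(t_2)a(t_3)=d(t_1)d(t_2)d(t_3). \tag{C.2}$$
Taking $t_3=0$ gives $d^2=k'^2+k^2a^2$. So $a$ and $d$ are twice continuously differentiable. With $\lambda^2=1-\rho^2$, we have $a''(0)=-\lambda^2$ and $d''(0)=-k^2\lambda^2$.

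Evaluate (C.2) at $(t+h,-t+h,-2h)$ and compare the coefficients of $h^2$:
$$k^2(aa''-a'^2-2\lambda^2a^2)=dd''-d'^2-2k^2\lambda^2d^2 .$$
Subtracting the relation $k^2(aa''+a'^2)=dd''+d'^2$ gives $k^2a'^2-d'^2=k^2\lambda^2(d^2-a^2)$. Now use $dd'=k^2aa'$ and $d^2-a^2=k'^2(1-a^2)$ to obtain
$$a'^2=\lambda^2(1-a^2)(k'^2+k^2a^2).$$
Since $a''(0)<0$, we have $a<1$ and $a'<0$ for small $t>0$. Separation of variables gives $a(t)=\operatorname{cn}(\lambda t)$.

Iterating, $\phi(t)=\prod_{n\ge0}\operatorname{cn}(\lambda\rho^nt)$ near zero. Thus $F$ has the same moments as $\lambda Z$. That variable has exponential moments, so it is determined by its moments, and $F=F_{k,\rho}$. □

### C.2. Proof of Theorem 3.2

Fix $k^2=1/2$. For $n\ge3$, the cumulants satisfy
$$\kappa_n(F_{k,\rho})=\kappa_n(\xi)\frac{(1-\rho^2)^{n/2}}{1-\rho^n},\qquad |\kappa_n(G_{k,\rho})|\le\frac{|\kappa_n(\eta)|}{(\operatorname{Var}Z')^{n/2}}+|\kappa_n(F_{k,\rho})|. \tag{C.3}$$
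They are bounded uniformly in $\rho$ and tend to zero as $\rho\to1$. Both eighth moments therefore tend to 105.

Take $\rho=2^{-1/m}$, with the integer $m$ so large that Assumption 1 holds for both laws and $\rho^2\ge1/B$. Apply Lemma A.1 with $v=\sigma^2$ and $\theta=1/2$. By Theorem 3.1, $\epsilon=0$, and the bound on the power follows.

For smoothness we use Wintner's argument for Bernoulli convolutions [16]. The Jacobi amplitude is concave on $[0,K]$ and equals $\pi/2$ at $K$. By symmetry and periodicity, $|\operatorname{cn}t|\le|\cos(\pi t/2K)|$ for all real $t$. Split the product $\phi_Z(t)=\prod_n\operatorname{cn}(\rho^nt)$ into the $m$ residue classes of $n$ modulo $m$. The identity $\prod_{n\ge0}\cos(2^{-n}x)=\sin(2x)/(2x)$ then gives $|\phi_Z(t)|=O(|t|^{-m})$. So $Z$ has a density with $m-2$ continuous derivatives, and so does $Z'$. □

## Appendix D. Proof of Theorem 4.1

### D.1. Lower bounds

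Let $b=\min(1/2,1-1/B)$. Let $\omega_s$ have the law $\mathcal N(0,s)$ conditioned on $[-b,b]$. For $0\le\lambda\le b/(2s)$ and small $s$, completing the square gives
$$\mathbb Ee^{-\lambda\omega_s}=e^{\lambda^2s/2}\,\frac{\mathbb P(|\mathcal N(-\lambda s,s)|\le b)}{\mathbb P(|\mathcal N(0,s)|\le b)}=e^{\lambda^2s/2}\{1+O(e^{-b^2/(8s)})\}. \tag{D.1}$$

In Lemma A.1 take $F=\mathcal N$ and $v=1+\omega_s$. Let $G$ be the law of a standard normal variable multiplied by an independent factor $(1+\omega_{2s})^{1/2}$. For small $s$, the law $G$ satisfies Assumption 1 and $\tau=\operatorname{Var}v\ge s/2$.

On $\Pi$, the two characteristic functions are
$$\chi_1(t)=\mathbb Ee^{-(1+\omega_s)|t|^2/2},\qquad \chi_0(t)=\prod_r\mathbb Ee^{-(1+\omega_{2s})t_r^2/2}.$$
Both are at most $e^{-|t|^2/4}$. On the disc $|t|^2\le b/(2s)$, equations (D.1) and (4.1) show that both equal
$$\exp(-|t|^2/2+s|t|^4/8)\{1+O(e^{-c/s})\}.$$
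Hence $\int_\Pi|\chi_0-\chi_1|\le Ce^{-c/s}$. By Fourier inversion, the two densities differ by at most $Ce^{-c/s}$ everywhere.

Each law is a mixture of centred normal laws with covariance at most $\frac32I_2$. So each gives mass at most $e^{-1/(3s)}$ to the complement of the disc of radius $s^{-1/2}$. It follows that $\epsilon\le Ce^{-c'/s}$.

Choose $s=c'/\{2\log(pq)\}$ and $\theta=1/2$. The bound in Lemma A.1 tends to $\alpha$ as $pq\to\infty$, and (A.1) gives both lower bounds. □

### D.2. Upper bounds

All estimates below are uniform over Assumptions 1–3. Since $I(0)=0$ and the summands of $I'(t)$ have bounded second moments,
$$\mathbb E\sup_{0\le t\le\log N}|I(t)-\mathbb EI(t)|\le\int_0^{\log N}\mathbb E|I'(t)-\mathbb EI'(t)|\,dt\le\frac{C\log N}{\sqrt q}=o(N^{-1/4}). \tag{D.2}$$

*Power.* Under normal noise, $y_i$ and $y_i'$ are i.i.d., and $\hat w_i$ is symmetric in them. So $\mathbb EI(t)=0$, and the first condition in (4.2) holds with probability $1-o(1)$. By Proposition 2.1, $S$ is unbiased for the relevant distance and has standard deviation $O(p/\sqrt q)$. The power therefore tends to one when that distance is at least $2C_1p/\log N$.

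*Level.* Put $w_i=1$ under $H_{\rm eq}$ and $w_i=p^{-1}\operatorname{tr}\Sigma_i$ under $H_{\rm prop}$. Then $\Sigma=\Sigma_i/w_i$ does not depend on $i$, and its eigenvalues lie in $[B^{-2},B^2]$. Let $X$ be the first coordinate of $\Sigma^{1/2}z_{1,1}$, with characteristic function $\psi$. Its sixth moment is bounded. Define
$$I_0(t)=|\psi(t/\sqrt2)|^2-\psi(t/\sqrt6)^2\psi(-2t/\sqrt6).$$
For equality, $\mathbb EI=I_0$. For proportionality, $\mathbb E(\hat w_i-w_i)^2\le C/p$ gives $|\mathbb EI(t)-I_0(t)|\le Ct/\sqrt p$. There are two cases.

First suppose $\sup_{0\le t\le\log N}|I_0(t)|>2N^{-1/4}$. By (D.2), the first condition in (4.2) fails with probability $1-o(1)$.

Otherwise Lemma A.2 applies with $\epsilon=2N^{-1/4}$, and gives $\kappa_4(X)\le C/\log N$. Now $\kappa_4(X)=\kappa\sum_l(\Sigma^{1/2})_{1l}^4$ and $(\Sigma^{1/2})_{11}\ge1/B$. Hence $\kappa\le C/\log N$. Proposition 2.1 gives $\mathbb ES\le C_0p/\log N$; for $U$, the bounded term $\kappa^2b_3$ is absorbed because $N\le p$. With $C_1=C_0+1$, Chebyshev's inequality bounds the probability of the second condition in (4.2) by $C(\log N)^2/q$.

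In both cases the rejection probability is below $\alpha$ for $N\ge N_0$. □

## Appendix E. Proofs in Section 5

### E.1. Proof of Theorem 5.1

For the normal law, $J^2$ is additive by (4.1). For a Dickman law, $J$ is a multiple of $\sum_re^{\mathrm i\lambda t_r}-3$. Its square is additive because $e^{\mathrm i\lambda(t_1+t_2)}=e^{-\mathrm i\lambda t_3}$ on $\Pi$. This proves sufficiency.

For necessity we use two standard facts [9, Theorem 7.1.1]. If a characteristic function is analytic at zero, the moment generating function is finite near zero. A finite endpoint of the interval on which a moment generating function converges is a singularity of that function.

*Step 1: a differential system.* Suppose $\delta(J^2)=0$ near zero. Differentiating in $u$ at $u=0$ shows that $\partial_t(J^2)(s,t)$ is a function of $s+t$ plus a function of $t$. Therefore $\partial_s\partial_t(\partial_s-\partial_t)J^2=0$. With $f=\ell'$, this says that near the origin of $\Pi$,
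$$\{f(t_1)-f(t_2)\}f'(t_3)+\{f(t_2)-f(t_3)\}f'(t_1)+\{f(t_3)-f(t_1)\}f'(t_2)=0. \tag{E.1}$$
Here $f$ is six times continuously differentiable, $f(0)=0$, and $\gamma=f'(0)=-2$.

For small $t\neq0$ put
$$a(t)=f(t),\qquad b(t)=f(-t),\qquad \lambda(t)=\frac{f'(t)-\gamma}{f(t)} .$$
Then $\lambda(t)\to\lambda_0=f''(0)/\gamma$ as $t\to0$. Equation (E.1) at $(t,-t,0)$ says that $\lambda$ is even. Hence
$$a'=\gamma+\lambda a,\qquad b'=-\gamma-\lambda b,\qquad (ab)'=-\gamma(a-b). \tag{E.2}$$

Differentiate (E.1) along $(t+h,-t+h,-2h)$ at $h=0$:
$$3\gamma\{f'(t)-f'(-t)\}-2\gamma\lambda_0(a-b)+bf''(t)-af''(-t)=0 .$$
Here $f'(t)-f'(-t)=\lambda(a-b)$ and $bf''(t)-af''(-t)=2\lambda'ab-\gamma\lambda(a-b)$. So the equation reduces to $\lambda'ab=(\lambda-\lambda_0)(ab)'$. Consequently
$$\lambda=\lambda_0+\theta\,ab \tag{E.3}$$
for a constant $\theta$.

By (E.2) and (E.3), the pair $(a,b)$ solves a polynomial differential system. Hence $f$, and with it $\phi$, is analytic at zero.

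*Step 2: positivity forces $\theta=0$.* Let $\Lambda(s)=\log\mathbb Ee^{sz}$, and let $(-s_*,s_*)$ be the largest symmetric open interval on which it is finite. We have $\ell(-\mathrm is)=s\Lambda'(s)$. By analytic continuation and homogeneity, (E.1) also holds for the real function $(s\Lambda'(s))'$.

Repeat Step 1 for this function. Then (E.2) and (E.3) hold with $\gamma=2$, real constants $\lambda_0,\theta$, and
$$a(s)=\Lambda'(s)+s\Lambda''(s),\qquad b(s)=a(-s).$$
By analyticity the system holds on all of $(-s_*,s_*)$. Integrating $(a+b)'=\lambda(a-b)=-\lambda(ab)'/2$ from zero, and dividing by $ab$, gives
$$\frac1a+\frac1b=-\frac{\lambda_0}2-\frac\theta4ab,\qquad 0<s<s_*. \tag{E.4}$$

Fix $s_1\in(0,s_*)$. Strict convexity of $\Lambda$ gives $a\ge\Lambda'(s_1)>0$ and $b\le\Lambda'(-s_1)<0$ on $[s_1,s_*)$.

Suppose $\theta\ne0$. By (E.4), $ab$ is bounded on this interval, and so are $a$ and $b$. But $(ab)'=-2(a-b)$ is bounded above by a negative constant, so $s_*<\infty$. A bounded solution of a polynomial system continues analytically through $s_*$. Thus $\Lambda$ continues analytically through both $s_*$ and $-s_*$. This is impossible, since one of them is an endpoint of the interval of convergence.

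Therefore $\theta=0$ and $a'=2+\lambda_0a$. If $\lambda_0=0$, then $\Lambda(s)=s^2/2$. Otherwise $s\Lambda'(s)=2(e^{\lambda_0s}-1-\lambda_0s)/\lambda_0^2$, which is a Dickman law. □

### E.2. Proof of Theorem 5.2

Let $\chi_l=\mathbb E\hat\chi_l$, and let $T_0$ be the statistic $T$ with $\chi_l$ in place of $\hat\chi_l$. These functions are bounded by one in modulus, and $\mathbb E|\hat\chi_l-\chi_l|\le q^{-1/2}$ pointwise. Hence
$$\mathbb E|T-T_0|\le6p/\sqrt q. \tag{E.5}$$
Under $H_{\rm eq}$, each $\chi_l$ factorizes, so $T_0=0$; also $\mathbb EW=0$. The level follows from (E.5), Proposition 2.1, and the inequalities of Markov and Chebyshev.

For the power, first suppose $\Delta=|m_p-m_p^{\rm tr}|\ge m_p/L$. Then $m_p^{\rm tr}\le(L+1)\Delta$, so
$$\frac{\operatorname{Var}W}{\Delta^2}\le\frac{Cp^2}{q\Delta^2}+\frac{C(L+1)p}{q\Delta}.$$
For large $C_3$, the statistic $|W|$ exceeds its threshold with probability at least $\beta$.

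Now suppose $m_p^{\rm dg}\ge m_p/L$. By (E.5), it suffices to bound $T_0$ below by a constant multiple of $m_p$. Put $\varepsilon=\sqrt B-1$, assumed small. In the rest of the proof, constants depend only on $F$.

By Theorem 5.1, arbitrarily near the origin there is a ball $\Omega\subset[-1,1]^3$ on which $|\delta(J^2)|\ge c$. Take it close enough that $|\phi-1|\le1/2$ at all the arguments used below.

Fix a coordinate $l$, and let $a_i$ be the $l$th row of $\Sigma_i^{1/2}$. Then $|a_i-e_l|\le\varepsilon$ and $|a_i|^2=\Sigma_{i,ll}$. At a point $(t_1,t_2,t_3)$ of $\Pi$,
$$\chi_l=\frac1q\sum_ie^{\Gamma(a_i)},\qquad \Gamma(a)=\sum_{n=1}^p\sum_{r=1}^3\log\phi(a_nt_r).$$
The function $\Gamma$ is bounded near $e_l$, and its gradient at $e_l$ is $Je_l$. Its Hessian is diagonal with bounded entries. All these bounds are uniform in $p$. The function $|a|^2$ has gradient $2e_l$ at $e_l$, so
$$\Gamma(a_i)-\Gamma(a_j)=\frac J2(\Sigma_{i,ll}-\Sigma_{j,ll})+O(\varepsilon|a_i-a_j|). \tag{E.6}$$

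Define
$$\bar\Gamma=\frac1q\sum_i\Gamma(a_i),\qquad A_l=\frac1{q^2}\sum_{i,j}(\Sigma_{i,ll}-\Sigma_{j,ll})^2,\qquad E_l=\frac1{q^2}\sum_{i,j}|a_i-a_j|^2 .$$
Since $|\Gamma(a_i)-\bar\Gamma|\le C\varepsilon$, a second-order expansion and (E.6) give
$$\chi_l=\exp\Big\{\bar\Gamma+\frac1{4q^2}\sum_{i,j}\{\Gamma(a_i)-\Gamma(a_j)\}^2+O(\varepsilon E_l)\Big\}=\exp\Big\{\bar\Gamma+\frac{J^2A_l}{16}+O(\varepsilon E_l)\Big\}.$$
The function $\bar\Gamma$ is additive and bounded. So the two products in $D[\chi_l]$ are bounded away from zero, and their ratio is
$$\exp\{\delta(J^2)A_l/16+O(\varepsilon E_l)\}.$$
The exponent is $O(\varepsilon^2)$. Hence $|D[\chi_l]|\ge cA_l-C\varepsilon E_l$ on $\Omega$.

We have $\sum_lA_l=(1-1/q)m_p^{\rm dg}$. Also $\|\Sigma_i^{1/2}-\Sigma_j^{1/2}\|_F^2\le(B/4)\|\Sigma_i-\Sigma_j\|_F^2$, because the map $H\mapsto\Sigma_i^{1/2}H+H\Sigma_j^{1/2}$ is self-adjoint with eigenvalues at least $2/\sqrt B$. Thus $\sum_lE_l\le Cm_p$, and
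$$T_0\ge c\,m_p^{\rm dg}-C\varepsilon m_p\ge(c/L-C\varepsilon)\,m_p .$$
Choosing $B_0$ so that $C\varepsilon\le c/(2L)$ completes the proof. □
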